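# How Many Activation Functions Does a Kolmogorov Superposition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ActNet is a neural network built on Laczkovich's form of the Kolmogorov Superposition Theorem, and it gives every neuron its own trainable activation. We ask what happens when $m$ neurons must share $r$ continuous activations. In dimension $d$, the answer is governed by $\lfloor d/r\rfloor$. A finite layer can represent all continuous functions exactly if and only if $r\ge d+1$. The worst-case uniform error on Hölder functions is exponentially small in $m$ if and only if $r>d/2$. For $r\le d/2$ it is polynomial, with exponent between $r/2$ and $r$. For a single activation we determine the exponent: the error is $m^{-d/(2(d-1))+o(1)}$, whatever the Hölder exponent, compared with $m^{-1/(d-1)}$ for ridge approximation of Lipschitz functions. The upper bounds use a first layer that is independent of the target. The lower bounds on the rate hold even when that layer is fitted to the target.

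## 1 Introduction

The Kolmogorov Superposition Theorem (KST) builds every continuous function on a cube from addition and continuous functions of one variable (Kolmogorov, 1957). Its variants differ in how many such functions they use, and this count becomes a design choice when the theorem is turned into an architecture.

Guilhoto & Perdikaris (2025) compare the variants on this basis and select that of Laczkovich (2021),

$$f(x)=\sum_{q=1}^m g\big(\lambda_q\cdot\phi_q(x)\big),\tag{1}$$

where $\phi_q$ acts on each coordinate of $x$. They call the inner map an ActLayer, and interpret it as a multi-head perceptron with one activation per head.

In (1), two neurons can differ in their weights or in their activations. Weights are cheap, whereas each activation is a whole function that must be learned. This raises the question: *how many different activations are needed, and what does each additional one buy?*

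Our contributions are the following.

- We prove that $d+1$ activations are necessary and sufficient for exact representation (Theorem 3.2). Lorentz's formula uses $2d+1$.
- We find a second threshold at $d/2$ activations, where convergence in the width changes from polynomial to at least exponential (Theorems 3.3 and 3.4).
- We show that one activation already gives a rate better than $m^{-1/2}$ in every dimension, and we find its exact exponent. With $r\le d/2$ activations, the exponent is $\frac r2(1+O(r/d))$ (Theorem 3.4).

These results connect approximation by ridge functions to the KST through a single parameter.

## 2 Superposition Theorems With Shared Inner Functions

Table 1 places our results among the known ones.

**Table 1.** Superpositions of the form (1). Errors are worst-case uniform errors for Lipschitz targets, and $\gamma_d=\frac{d}{2(d-1)}$.

| Version | Distinct inner functions | Terms | Error |
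|---|---|---|---|
| Ridge sums | the identity | $m$ | $\asymp m^{-1/(d-1)}$ |
| Lorentz (1962) | $2d+1$ | $2d+1$ | exact |
| Laczkovich (2021) | one per term | $O(d)$ | exact, on $\mathbb R^d$ |
| Theorem 3.4 | $1$ | $m$ | $m^{-\gamma_d+o(1)}$ |
| Theorem 3.4 | $r\le d/2$ | $m$ | exponent in $[r\gamma_d,\ r\gamma_{\lfloor d/r\rfloor}]$ |
| Theorem 3.3 | $r>d/2$ | $m$ | $O(e^{-cm})$ |
| Theorem 3.2 | $d+1$ | $(d+1)^2$ | exact |

**Sharing And Neural Networks.** Sternfeld (1985) proved that exact representation needs $2d+1$ *terms*. This does not bound the number of activations, since one activation may appear with many weight vectors. Sprecher (1965) uses $2d+1$ translates of one function, which count as different activations in (1). Sharing activations has been proposed in practice (Yang & Wang, 2024; Qiu et al., 2026), but we know of no earlier rates in terms of their number. Continuity matters here: with a discontinuous activation, one inner sum gives arbitrary accuracy (Cheng et al., 2026).

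**Ridge Functions.** When every $\phi_q$ is the identity, (1) is a sum of ridge functions. The optimal rate for targets with $s$ derivatives is then $m^{-s/(d-1)}$ (Maiorov, 1999; Geuchen et al., 2024). Rates of $m^{-1/2}$ and slightly better are known under additional spectral or variation assumptions (Barron, 1993; Makovoz, 1996; Bach, 2017). Our polynomial upper bound borrows their idea of discretizing an integral of ridge functions, and needs no such assumption.

**Changes Of Variable.** A shared monotone activation is a change of variable, and the Bohr–Pál theorem says that a change of variable can improve a Fourier series. Lebedev (1990) showed that one homeomorphism brings a given compact subset of $C(\mathbb T)$ into $W_2^s$ for all $s<1/2$. Olevskii (1981) showed that absolute convergence cannot always be reached. The case $r=1$ of Theorem 3.4 is a quantitative counterpart for ridge approximation.

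## 3 ActLayers With Few Activations

### 3.1 Formulation

Let $d\ge2$ and $I=[0,1]$.

**Definition 3.1.** An *$(m,r)$-layer* is a map $\Psi=(\psi_1,\dots,\psi_m)$ of the form

$$\psi_q(x)=\sum_{p=1}^d\lambda_{qp}\,\phi_{h(q)}(x_p),$$

where $\phi_1,\dots,\phi_r\in C(I)$, $\lambda_q\in\mathbb R^d$ and $h(q)\in\{1,\dots,r\}$. We write

$$V(\Psi)=\Big\{\sum_{q=1}^m g_q\circ\psi_q:\ g_q\in C(\mathbb R)\Big\}.$$

Biases can make the ranges of the $\psi_q$ disjoint, after which one outer function serves for all $q$. Thus $V(\Psi)$ describes two composed ActLayers with unrestricted univariate functions.

Fix $0<\alpha\le1$. Let $\mathcal H^\alpha$ be the set of $f:I^d\to[-1,1]$ with $|f(x)-f(x')|\le\max_p|x_p-x_p'|^\alpha$. With distances in the uniform norm and $\Psi$ ranging over $(m,r)$-layers, define

$$E(m,r)=\inf_\Psi\sup_{f\in\mathcal H^\alpha}\operatorname{dist}(f,V(\Psi)),\qquad E^*(m,r)=\sup_{f\in\mathcal H^\alpha}\inf_\Psi\operatorname{dist}(f,V(\Psi)).$$

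In $E$ the first layer is fixed in advance, as in the KST. In $E^*$ it is trained. Clearly $E^*\le E$.

### 3.2 Exact Representation

The following theorem is proved in Appendix B.

**Theorem 3.2.**

(a) *There are $\theta_0,\dots,\theta_d\in(0,\infty)^d$ and nondecreasing $\phi_0,\dots,\phi_d\in C(I)$ such that every $f\in C(I^d)$ has the form*

$$f(x)=\sum_{h=0}^d\sum_{k=0}^d g\big(\theta_k\cdot\phi_h(x)\big),\qquad g\in C(\mathbb R).$$

(b) *If $r\le d$, then $V(\Psi)\ne C(I^d)$ for every $m$ and every $(m,r)$-layer $\Psi$.*

### 3.3 Approximation Rates

About half as many activations still give exponential convergence. The proof is in Appendix C.

**Theorem 3.3.** *If $r>d/2$, then $E(m,r)\le Ce^{-cm}$, where $C,c>0$ depend only on $d$. The same bound holds with $\mathcal H^\alpha$ replaced by any compact subset of the unit ball of $C(I^d)$.*

Our main result, proved in Appendices D and E, shows that this threshold is sharp and describes the rates below it.

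**Theorem 3.4.** *Let $1\le r\le d/2$, and put $\gamma_j=\frac{j}{2(j-1)}$. As $m\to\infty$,*

$$m^{-r\gamma_{\lfloor d/r\rfloor}-o(1)}\ \le\ E^*(m,r)\ \le\ E(m,r)\ \le\ m^{-r\gamma_d}(\log m)^{O(1)}.$$

*In particular, both $E(m,1)$ and $E^*(m,1)$ equal $m^{-\frac12-\frac1{2(d-1)}+o(1)}$.*

### 3.4 Interpretations of the Results

An activation can be constant except on short gaps, and different activations can have disjoint gaps. At any point $x$, some activation then sees at most $\lfloor d/r\rfloor$ coordinates move. If this number is $0$, a table of values describes the target. If it is $1$, univariate functions do. From $2$ onwards, one meets the limitations of ridge approximation.

The exponent $\gamma_d$ has two readings. It is the ridge exponent $s/(d-1)$ at $s=d/2$, so **one trainable activation is worth $d/2$ derivatives of the target**. It is also the exponent of the optimal spherical cap discrepancy on $S^{d-1}$, which is how it enters the upper bound.

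## 4 Conclusion

**Summary.** The number of distinct activations divides two-layer superpositions into three regimes, with sharp boundaries at $d/2$ and $d$. A single activation already makes the exponent of the width exceed $1/2$ in every dimension.

**Limitations.** For $2\le r\le d/2$ our exponents do not match, although their ratio is less than $2$ and tends to $1$ as $d/r\to\infty$. For $d/2<r\le d$ we prove no positive lower bound on $E(m,r)$. We count neurons rather than parameters, and the outer functions become complicated as the error decreases. The domain is a cube, and constants depend on $d$. We omit ActNet's input projection, since a projection with biases lets one activation imitate many.

**Future Work.** The main open problem is the exact exponent for $2\le r\le d/2$. It would also be of interest to find the least width in Theorem 3.2(a), and to test whether the thresholds are visible in trained networks.

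# Appendix

## A Mathematical Notation

We write $|\cdot|$ for the maximum norm of a vector, $|\cdot|_2$ for the Euclidean norm, and $\omega_f$ for the modulus of continuity of $f$. The symbol $\|\cdot\|$ denotes the uniform norm of a function or the total variation of a measure. Univariate maps act on vectors coordinatewise. Constants $C,c>0$ may change from line to line, and depend only on $d$ unless stated otherwise.

Besides textbook results, we use two facts.

**(F1)** (Beck, 1984; Beck & Chen, 1987.) For every $K\ge2$ there are $K$ points on $S^{d-1}$ whose empirical measure differs from normalized surface measure by at most $CK^{-\gamma_d}\sqrt{\log K}$ on every spherical cap.

**(F2)** (Curry & Schoenberg, 1966.) Let $\Delta\subset\mathbb R^d$ be a $d$-simplex, $P$ a polynomial of degree at most $D$, and $\lambda\ne0$. The image of $P1_\Delta\,dy$ under $y\mapsto\lambda\cdot y$ has a piecewise polynomial density of degree less than $D+d$, with breakpoints at the images of the vertices. Indeed, monomials in the barycentric coordinates map to multiples of B-splines with repeated knots.

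## B Proof of Theorem 3.2

**Lemma B.1.** *Let $\theta_1,\dots,\theta_K\in\mathbb R^D$ have algebraically independent entries over $\mathbb Q$. Let $A\subset\mathbb Q\cap I$ be finite, and let $\delta>0$. For all small $\eta>0$ and all $y\in I^D$, the following hold.*

1. *For each $k$, at most one $v\in A^D$ satisfies $|\theta_k\cdot(y-v)|\le\eta$.*
2. *If $y$ has $j$ coordinates outside $A$, then at most $j$ indices $k$ have such a $v$ with $|y-v|\ge\delta$.*

*Proof.* The first claim holds because $v\mapsto\theta_k\cdot v$ is injective on $\mathbb Q^D$.

Suppose the second fails along a sequence $\eta\to0$. Compactness gives a set $S$ of $j$ coordinates, a point $y$ that is rational outside $S$, and $j+1$ equations $\theta_k\cdot(y-v_k)=0$ with $v_k\in A^D$ and $v_k\ne y$. Put $u_k=v_k-(0_S,y_{S^c})\in\mathbb Q^D$. The equations read $\theta_{k,S}\cdot y_S=\theta_k\cdot u_k$, so the determinant with rows $(\theta_{k,S},\ \theta_k\cdot u_k)$ vanishes. By algebraic independence, it vanishes identically as a polynomial in the $\theta_k$.

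Substitute the basis vectors $e_p$, $p\in S$, for $j$ of the vectors, and any $e_{p'}$ for the remaining vector $\theta_k$. If $p'\notin S$, we get $u_{kp'}=0$. If $p'\in S$, we get $u_{kp'}=u_{lp'}$, where $l$ is the other row assigned $e_{p'}$. Hence all $u_k$ equal one vector $u$ supported on $S$. Since the $\theta_{k,S}$ span $\mathbb R^S$, we have $y_S=u_S$. Thus $v_k=y$, a contradiction. ∎

**Staircases.** We use Kolmogorov's device. Given $\rho>0$, any finite family of nondecreasing continuous maps $I\to I$ is within $\rho$ of a family of nondecreasing continuous *staircases* $\phi_h:I\to I$ with these properties:

- $I$ is divided alternately into closed plateaus and open gaps of $\phi_h$, each shorter than $\rho$, with plateaus at both ends.
- $\phi_h$ is linear on the gaps, and takes distinct rational constant values on the plateaus. These values form a set $A_h$.
- Gaps belonging to different $h$ are disjoint.

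Let $c_h:\mathbb R\to I$ send each plateau value to a point of its plateau, be linear between consecutive values, and be constant beyond the extreme ones. Fix $0<\delta<1$, less than half the least spacing of every $A_h$, such that

$$|y-\phi_h(x)|\le\delta\quad\Longrightarrow\quad|c_h(y)-x|\le3\rho.\tag{2}$$

*Proof of (a).* We follow the Baire category scheme of Kahane (1975). Fix $\theta_0,\dots,\theta_d$ with positive, algebraically independent entries, and put $\vartheta=1-\frac1{2(d+1)^2}$. Consider the complete metric space of $(d+1)$-tuples of nondecreasing continuous maps $I\to I$. For $\|f\|=1$, let $\Omega_f$ be the open set of tuples that admit continuous $g_{hk}$ with

$$\|g_{hk}\|\le1,\qquad\Big\|f-\sum_{h,k}g_{hk}(\theta_k\cdot\phi_h)\Big\|<\vartheta.$$

To see that $\Omega_f$ is dense, take staircases with small $\rho$, take $\eta$ from Lemma B.1, and set

$$g_{hk}(s)=(d+1)^{-2}\sum_{v\in A_h^d}f(c_h(v))\,\big(1-|s-\theta_k\cdot v|/\eta\big)_+.$$

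Fix $x$, and let $j_h$ count its coordinates in gaps of $\phi_h$. Then $\sum_hj_h\le d$. By Lemma B.1 and (2), all but at most $d$ terms have the form $(d+1)^{-2}\tau f(x')$ with $\tau\in[0,1]$ and $|x'-x|\le3\rho$. Some $h$ has $j_h=0$, and all its $d+1$ terms have this form with $\tau=1$. The error is therefore at most

$$1-\frac{d+1}{(d+1)^2}+\frac d{(d+1)^2}+\omega_f(3\rho)<\vartheta.$$

Choose a tuple lying in $\Omega_f$ for a countable dense set of $f$ in the unit sphere. Every $f$ then admits $g_{hk}$ with $\|g_{hk}\|\le\|f\|$ and error at most $\frac{1+\vartheta}2\|f\|$. Iterating on the residual and summing gives an exact representation.

Finally, add $b^{h+1}$ to $\phi_h$, with $b$ large. The sums $\sum_p\theta_{kp}$ are positive and distinct, so the $(d+1)^2$ inner sums now have disjoint ranges. One outer function therefore suffices. ∎

*Proof of (b).* We may assume that $r=d$ and that each $\phi_h$ has range $I$. Indeed, affine changes of $\phi_h$ preserve $V(\Psi)$, and a neuron with a constant activation can be replaced by one with zero weights. If $V(\Psi)=C(I^d)$, the open mapping theorem gives

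$$\|\mu\|\le C_\Psi\sum_q\|(\psi_q)_*\mu\|\tag{3}$$

for all complex measures $\mu$ on $I^d$.

Let $\mu_N$ be the image of $e^{iNy_1\cdots y_d}dy$ on $I^d$ under the Borel map $x_p=\min\phi_p^{-1}(y_p)$. This map has a continuous left inverse, so $\|\mu_N\|=1$. In the $y$ coordinates, a neuron with activation $\phi_h$ equals $\lambda y_h+a(y')$, where $y'$ collects the other coordinates and $a$ is bounded. Write $P(y')=\prod_{p\ne h}y_p$.

If $\lambda=0$, integration in $y_h$ bounds $\|(\psi_q)_*\mu_N\|$ by $\int\min(1,2/(NP))\,dy'$, which tends to $0$.

Otherwise, rescale so that $\lambda=1$. The image measure is supported in a fixed bounded interval and has density $\int\xi_{y'}\,dy'$, where

$$\xi_{y'}(s)=e^{iNP(y')(s-a(y'))}\,1_I(s-a(y')).$$

We have $|\langle\xi_{y'},\xi_{y''}\rangle|\le\min\big(1,2/(N|P(y')-P(y'')|)\big)$, and $P(y')\ne P(y'')$ almost everywhere. By dominated convergence the density tends to $0$ in $L^2$, hence in $L^1$. This contradicts (3). ∎

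## C Proof of Theorem 3.3

We may assume $d/2<r\le d$. Put $K=8rd^2$ and $\varepsilon=1/(8rd)$. Fix $\theta_1,\dots,\theta_K\in\mathbb R^{d-1}$ with algebraically independent entries.

**One step.** Consider finitely many continuous $f$ with $\|f\|\le1$. Take staircases $\phi_1,\dots,\phi_r$ such that $\omega_f(3\rho)\le\varepsilon$ for all of them. Let $\zeta:\mathbb R\to I$ be continuous, equal to $1$ on $[-1,2]$, and supported in $[-2,3]$.

For each $h$ and each coordinate $p$, write $\phi_h(x)=(y_p,y')$. For $1\le k\le K$ and small $\eta>0$, define

$$F_{hpk}(x)=\sum_{v\in A_h^{d-1}}G_v\big(y_p+\eta^{-k}\theta_k\cdot(y'-v)\big),\qquad G_v(s)=\zeta(s)f\big(c_h(s),c_h(v)\big),$$

where $c_h(s)$ occupies the $p$th argument of $f$. This is a function of $y_p+\eta^{-k}\theta_k\cdot y'$. It therefore uses one neuron, the same for all the $f$.

Fix $x,h,p$. A summand vanishes unless $|\theta_k\cdot(y'-v)|\le3\eta^k$. By Lemma B.1, each $F_{hpk}(x)$ has at most one nonzero summand, and for at most $d-1$ indices $k$ does that summand have $|y'-v|\ge\delta$.

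At most one $v$ satisfies $|y'-v|<\delta$. If it exists, put $z=y'-v$ and $s_k=\eta^{-k}\theta_k\cdot z$. Its summand is $0$ if $|s_k|>3$. By (2), it is within $\varepsilon$ of $f(x)$ if $|s_k|\le\sqrt\eta\le\delta$. Any $d-1$ of the $\theta_k$ are linearly independent, so all but $d-2$ indices satisfy $|z|/C\le|\theta_k\cdot z|\le C|z|$. For small $\eta$, at most one of these has $\sqrt\eta<|s_k|\le3$.

Thus, for all but $2d$ indices $k$, the value $F_{hpk}(x)$ is either $0$ or within $\varepsilon$ of $f(x)$. The remaining values have modulus at most $1$.

Since $2r>d$, some $\phi_h$ has at most one coordinate of $x$ in its gaps. For this $h$ and a suitable $p$ we have $z=0$, and all $K$ values are within $\varepsilon$ of $f(x)$. The average $F$ of the $rdK$ functions $F_{hpk}$ therefore satisfies

$$\|f-F\|\le1-\frac1{rd}+\frac{2d}K+\varepsilon=1-5\varepsilon.$$

**Iteration.** Put $\vartheta=1-4\varepsilon$. Suppose that $s\cdot rdK$ neurons, with nondecreasing activations $I\to I$, approximate a given finite family within $\vartheta^s$. Apply the step to the residuals divided by $\vartheta^s$. Choose its staircases so close to the current activations that substituting them changes the existing approximants by at most $\varepsilon\vartheta^s$. The new error is at most $\vartheta^{s+1}$, and there are still $r$ activations.

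Applying $s$ steps to a finite $\vartheta^s$-net of the compact family gives error $2\vartheta^s$ with $s\cdot rdK$ neurons. ∎

## D Proof of the Upper Bound in Theorem 3.4

The activation will concentrate the variation of the target near a thin Cantor set. At each scale the target then consists of a few clusters of bumps whose projections rarely overlap, so the same ridge directions serve them all.

**Lemma D.1.** *For integers $K,L\ge2$ there are $J\le CL\log K$ and a $(K(J+1)^d,1)$-layer $\Psi$ such that every $f\in C(I^d)$ admits $F\in V(\Psi)$ with*

$$\|f-F\|\le\omega_f(2^{1-L})+CJ^{d+1}K^{-\gamma_d}\|f\|,\qquad\operatorname{Lip}(F)\le2^{CJ}\|f\|.$$

*Proof.* Assume $\|f\|=1$. Let $B$ be the least power of two above $C_0K^3$, for a large $C_0=C_0(d)$, and define $J$ by $2^J=B^{L+1}$.

**The activation.** List the set $\mathcal C=\{\sum_{i=1}^L\epsilon_iB^i:\epsilon_i\in\{0,1\}\}$ as $v_0<\dots<v_{n-1}$, where $n=2^L$. Let $0=s_1<\dots<s_{n-1}=1$ be equally spaced. Let $\phi$ be piecewise linear with $\phi(s_i)=(v_{i-1}+v_i)/2$.

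Define $U=f(s_{i_1},\dots,s_{i_d})$ on $\prod_p(v_{i_p-1},v_{i_p})$, and $U=0$ elsewhere. Let $\kappa$ be a smooth probability density supported in $[-1,1]$. Then $(U*\kappa^{\otimes d})(\phi(x))$ is an average of values of $f$ at points within $2^{1-L}$ of $x$. It remains to approximate $U*\kappa^{\otimes d}$ by ridge sums on $[0,2^J]^d$.

**Separating scales.** Put $\kappa_j=2^{-j}\kappa(2^{-j}\,\cdot)$. Let $\rho_j=\kappa_j-\kappa_{j+1}$ for $j<J$ and $\rho_J=\kappa_J$, so that $\sum_j\rho_j=\kappa$. For $\mathbf j\in\{0,\dots,J\}^d$ define

$$U_{\mathbf j}(z)=\big(U*(\rho_{j_1}\otimes\dots\otimes\rho_{j_d})\big)(2^{j_1}z_1,\dots,2^{j_d}z_d).$$

It suffices to approximate each $U_{\mathbf j}$ on $[0,2^J]^d$ within $CJK^{-\gamma_d}$, using $K$ directions independent of $f$.

The derivatives of $U_{\mathbf j}$ up to order $2d+2$ are bounded by $C$. Moreover, $U_{\mathbf j}(z)=0$ unless every $z_p$ is within $2$ of $2^{-j_p}\mathcal C$. For $j_p<J$ this holds because $\rho_{j_p}$ has mean zero, and for $j_p=J$ because $U$ is supported in $[0,2^J]^d$. Hence $U_{\mathbf j}$ is supported in $Z+[-4,4]^d$, where

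$$Z=\prod_p\Big\{2^{-j_p}\sum_{1\le i\le L,\ B^i\ge2^{j_p}}\epsilon_iB^i:\ \epsilon_i\in\{0,1\}\Big\}\subset\mathbb Z^d.$$

By considering leading digits, $Z-Z$ has at most $3^{d(\ell+1)}$ points of norm at most $2B^\ell$. Any cube of radius $B^\ell$ therefore contains at most that many points of $Z$. Summing over $\ell\ge1$ gives, for every $y$,

$$\sum_{u\in Z-Z,\ |u|>B}\frac1{|u|}\le\frac CB,\qquad\sum_{v\in Z,\ |y-v|>B}\frac1{|y-v|}\le\frac CB.\tag{4}$$

**A ridge kernel.** Let $G$ be the Bessel kernel with Fourier transform $(1+|\xi|_2^2)^{-d-1}$. It satisfies $|G(z)|\le C/(1+|z|)$. We have $U_{\mathbf j}=G*w$, where $w=(1-\Delta)^{d+1}U_{\mathbf j}$ is bounded by $C$ and supported in $Z+[-4,4]^d$. In polar coordinates, with normalized surface measure,

$$G(z)=\int_{S^{d-1}}g(\theta\cdot z)\,d\theta,\qquad g(t)=c_d\int_{\mathbb R}\frac{|s|^{d-1}e^{ist}}{(1+s^2)^{d+1}}\,ds.$$

Two integrations by parts give $|g|+|g'|\le C\varpi$, where $\varpi(t)=(1+|t|)^{-2}$.

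Take the points from (F1), and add to them independent uniform perturbations in $[-K^{-2},K^{-2}]^d$. Call the results $\theta_k$, and put

$$G_K(z)=\frac1K\sum_{k=1}^Kg(\theta_k\cdot z).$$

The perturbation increases the discrepancy on half-spaces by at most $C/K$. Since $g'\in L^1$, we obtain

$$\|G-G_K\|\le CK^{-\gamma_d}\sqrt{\log K}.\tag{5}$$

**Distant bumps.** For $u\ne0$, the variable $\theta_k\cdot u$ has density at most $K^2/|u|$. By (4), with probability at least $1-CK^3/B\ge3/4$, we have $|\theta_k\cdot u|>1$ for all $k$ and all $u\in Z-Z$ with $|u|>B$. On this event, a unit interval contains $\theta_k\cdot v$ for at most $9^d$ points $v\in Z$. Consequently $\sum_v\varpi(t-\theta_k\cdot v)\le C_1$ for all $t$ and $k$.

For fixed $y$, consider the independent variables

$$X_k(y)=\min\Big(1,\ C_1^{-1}\sum_{v\in Z,\ |y-v|>B}\varpi\big(\theta_k\cdot(y-v)\big)\Big).$$

By (4), $\mathbb EX_k\le CK^2/B\le1/K$, so $\mathbb E\exp\sum_kX_k\le e^2$. A union bound shows that, with probability at least $3/4$, we have $\sum_kX_k(y)\le CJ$ at all integer points $y$ of $[0,2^J]^d$. Fix directions for which both events hold. The truncation in $X_k$ is then inactive.

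Given $z\in[0,2^J]^d$, let $y$ be a nearest integer point. We bound $(G-G_K)*w$ at $z$ by summing over the cubes $v+[-4,4]^d$. Use (5) for the at most $9^d$ points with $|y-v|\le B$. For the others, bound $G$ and $G_K$ separately, noting that bounded shifts change $\varpi$ by bounded factors. This gives

$$|U_{\mathbf j}(z)-(G_K*w)(z)|\le CK^{-\gamma_d}\sqrt{\log K}+\frac CB+\frac{CJ}K\le CJK^{-\gamma_d}.$$

The function $G_K*w$ is a sum of $K$ ridge functions, as required. The Lipschitz bound follows from $\|\nabla G_K\|\le C$, $\|w\|_{L^1}\le C2^{dL}$ and $\operatorname{Lip}(\phi)\le2^{J+L}$. ∎

*Proof of the upper bound.* Here constants may also depend on $\alpha$. Let $K$ be large and $\ell=\lceil\log K\rceil$. Starting from $f_0=f\in\mathcal H^\alpha$, apply Lemma D.1 to $f_{h-1}$ with $L=\ell^{2h}$, and call the residual $f_h$. The $r$ layers used do not depend on $f$.

By induction, $\|f_{h-1}\|\le1$ and its Hölder constant is at most $2^{C\ell^{2h-1}}$. Hence $\omega_{f_{h-1}}(2^{1-L})\le K^{-r}$, and

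$$\|f_h\|\le K^{-r}+\ell^CK^{-\gamma_d}\|f_{h-1}\|.$$

After $r$ steps the error is at most $\ell^CK^{-r\gamma_d}$, and the total width is at most $K\ell^C$. ∎

## E Proof of the Lower Bound in Theorem 3.4

We first treat $r=1$. To each activation we attach wave packets, against which every bounded network has few large coefficients. We then construct a target that has many large coefficients for every activation.

Fix a small $\delta>0$. Let $t$ be a large power of two, and put $T=\lceil t^\delta\rceil$. We write $a\gtrapprox b$ if $a\ge T^{-C}b$, with $C$ depending only on $d$. A quantity is *negligible* if it is $O_{A,\delta,d}(t^{-A})$ for every $A$.

### E.1 Packets Adapted to an Activation

Call $\phi\in C(I)$ *folded* if $\phi(x)=\phi(x')$ for some $|x-x'|\ge1/8$. Suppose that $\phi$ is not folded.

Normalize $\phi(0)=0$ and $\phi(1)=1$. After replacing $\phi$ by its reflection $1-\phi(1-x)$ if necessary, we have $\phi<1/2$ on $[0,3/8)$. The running maximum $\bar\phi(x)=\max_{[0,x]}\phi$ then lies in $(0,1/2]$ on $[1/8,3/8]$.

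Put $Y=10(d+1)$ and cut $(0,1/2]$ into $Y$ equal intervals. One of them has a preimage under $\bar\phi$ of measure at least $1/(4Y)$. Rescale $\phi$ affinely so that this interval becomes $(0,1]$. Writing $\nu$ for the image of Lebesgue measure under $\bar\phi$, we now have

$$\phi(0)\le0,\qquad\phi(1)\ge Y,\qquad\nu((0,1])\ge1/(4Y).$$

The map $c(y)=\min\phi^{-1}(y)$ is increasing on $[0,Y]$, and $c(y)\le x$ if and only if $y\le\bar\phi(x)$.

Fix a smooth probability density $\chi$ that is positive exactly on $(1/10,1)$, and put $\chi_\tau=\tau^{-1}\chi(\cdot/\tau)$. Call an interval $(4^{-i-1},4^{-i}]$, $i\ge0$, *heavy* if its $\nu$-mass exceeds $1/t$, and *light* otherwise. We define $N=Mk$ packets $a_\xi$, arranged in $M$ disjoint windows.

**Case A: the heavy intervals carry mass at least $1/(8Y)$.** Apply the pigeonhole principle to the parity of $i$ and the dyadic size of the mass. This gives a power of two $M\le t$ and $M$ intervals $(\tau/4,\tau]$ of equal parity, each of mass at least $1/(MT)$. Put $k=t/M$. To each interval attach the window $[\tau/5,2\tau]$ and the packets

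$$a_\xi(y)=\chi_\tau(y)e^{i\pi T\ell y/\tau},\qquad k\le\ell<2k.$$

**Case B: otherwise.** Group consecutive intervals into runs, closing a run as soon as its light intervals reach mass $T/t$. Each run has at least $T$ members and light mass at most $2T/t$. There are thus at least $t/(16YT)-1$ runs. Select $M=\lceil t/T^2\rceil$ pairwise nonadjacent runs, and put $k=1$. To a selected run $(s_0,s_1]$ attach the window $[s_0/10,20s_1]$ and the packet

$$a_\xi=\chi_{s_0/2}-\chi_{10s_1}.$$

In both cases $t/T^2\le N\le t$. We index packets by the rank of their window and by $\ell$. The function $b_\xi=a_\xi*a_\xi$ is supported in the window. Let $W_\xi(y)=\int_{-\infty}^yb_\xi$, and let $\mu_\xi$ be the image of $b_\xi\,dy$ under $c$. Then $w_\xi(x):=\mu_\xi([0,x])=W_\xi(\bar\phi(x))$.

Finally, let $\operatorname{var}_2(U)^2=\sup\sum_i|U(y_{i+1})-U(y_i)|^2$, the supremum being over increasing sequences. Put $\|U\|_V=\|U\|+\operatorname{var}_2(U)$.

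**Lemma E.1.** *The packets have the following properties.*

1. *$\|a_\xi\|_{L^1}\le2$, and $\|a_\xi*a_{\xi'}\|_{L^1}$ is negligible for $\xi\ne\xi'$.*
2. *$\int_0^1|w_\xi|^2\gtrapprox1/(Mk^2)$.*
3. *$\sum_\xi|\int Ub_\xi|^2\le Ck^{-1}\|U\|_V^2$ for every bounded measurable $U$.*
4. *Fix the case and $M$. As $\phi$ and $y$ vary, the vectors $(W_\xi(y))_\xi$ form a set that can be partitioned into $t^C$ parts of diameter at most $t^{-8}$.*

*Proof.* (1) In Case A, let the scales be $\tau'\le\tau$. The two frequencies differ by at least $T/\tau'$, so repeated integration by parts bounds the norm by $O_j(T^{-j})$ for every $j$. In Case B, let $\xi'$ belong to the smaller run $(s_0',s_1']$. Since $a_{\xi'}$ has mean zero, the norm is at most $Cs_1'\|\partial_ya_\xi\|_{L^1}\le Cs_1'/s_0\le C4^{-T}$.

(2) In Case A, integration by parts gives

$$|W_\xi(y)|=\frac{(\chi*\chi)(y/\tau)+O(1/T)}{\pi T\ell}\ge\frac c{Tk}\qquad\text{on }(\tau/4,\tau].$$

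In Case B, $W_\xi=1$ on the run. These sets have $\nu$-mass at least $1/(MT)$.

(3) In Case B we have $\int b_\xi=0$, so $|\int Ub_\xi|$ is at most four times the oscillation of $U$ on the window. The windows are disjoint, which gives the claim.

In Case A we use Wiener's quadratic variation argument. Since $\int b_\xi$ is negligible, we may subtract $U(\tau)$ on each window. Put $\widetilde U(s)=(U(\tau s)-U(\tau))(\chi*\chi)(s)$ and $\eta=1/(2Tk)$. We have $|e^{i\pi T\ell\eta}-1|\ge1$ for $k\le\ell<2k$. Bessel's inequality on $[0,2]$ then gives

$$\sum_\ell\Big|\int\widetilde U(s)e^{i\pi T\ell s}ds\Big|^2\le C\|\widetilde U(\cdot+\eta)-\widetilde U\|_{L^2}^2\le C\eta\operatorname{var}_2(\widetilde U)^2.$$

Now $\operatorname{var}_2(\widetilde U)\le C\operatorname{var}_2(U|_{\text{window}})$, and we sum over the windows.

(4) In Case A, the vector is zero before the first window. Afterwards it is determined by the rank of the last window starting at or before $y$, together with $\min(y/\tau,2)$. It is $C$-Lipschitz in the latter. In Case B, it has at most one nonzero entry, which lies in $[-4,4]$. ∎

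### E.2 Networks Have Few Large Coefficients

We allow a different activation $\phi^{(p)}$ in each coordinate, and consider

$$F(x)=\sum_{q=1}^mg_q\Big(\sum_p\lambda_{qp}\phi^{(p)}(x_p)\Big).\tag{6}$$

Assume that all $\phi^{(p)}$ are normalized as above, with the same case and the same $M$. For $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$, let $a_{\boldsymbol\xi}$ and $\mu_{\boldsymbol\xi}$ denote the tensor products.

**Lemma E.2.** *Let $\|f\|\le1$, $\|f-F\|=\varepsilon\le1$ and $\vartheta\ge t^{-2d}$. Then*

$$\#\{\boldsymbol\xi:|\mu_{\boldsymbol\xi}(f)|\ge\vartheta\}\le CmNT^2+CM^d\varepsilon^2\vartheta^{-2}.$$

*Proof.* The function $R(y)=F(c^{(1)}(y_1),\dots,c^{(d)}(y_d))=\sum_qg_q(\lambda_q\cdot y)$ is bounded by $2$ on $[0,Y]^d$. No bound on the individual $g_q$ will be needed. Consider the matrix

$$A_{\boldsymbol\xi\boldsymbol\xi'}=\iint R(y+y')\,a_{\boldsymbol\xi}(y)\,a_{\boldsymbol\xi'}(y')\,dy\,dy'.$$

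Its diagonal entries are $\mu_{\boldsymbol\xi}(F)$. Its other entries are negligible by Lemma E.1(1).

Each $a_{\boldsymbol\xi'}$ is a signed sum of at most $2^d$ products of functions $\chi_{\tau_p}$, possibly modulated, with $\tau_p\le10$. Such a product is supported in the simplex with vertices $0,d\tau_1e_1,\dots,d\tau_de_d$, which lies in $[0,10d]^d$. As a density in the variables $y_p/\tau_p$, it has $C^j$ norm $O_j((Tk)^j)$. By Jackson's theorem, we can replace it by a polynomial of degree $T^2k$ restricted to the simplex, with negligible $L^1$ error. This changes $A$ negligibly, to a matrix $\widetilde A$.

A column of $\widetilde A$ depends linearly on the images of the modified packet under the $m$ maps $y'\mapsto\lambda_q\cdot y'$. Fix $q$ with $\lambda_q\ne0$. By (F2), all these images are piecewise polynomials of degree less than $T^2k+d$. Their breakpoints lie among the at most $2dM+1$ numbers $0$ and $d\lambda_{qp}\tau$. They therefore span a space of dimension at most $CNT^2$. If $\lambda_q=0$, the dimension is at most $1$. Thus $\operatorname{rank}\widetilde A\le CmNT^2$.

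The diagonal matrix with entries $\mu_{\boldsymbol\xi}(F)$ is negligibly close to $\widetilde A$ in operator norm. Hence all but $CmNT^2$ of these entries are smaller than $\vartheta/2$.

Finally, Bessel's inequality on each of the $M^d$ products of windows gives $\sum_{\boldsymbol\xi}|\mu_{\boldsymbol\xi}(f-F)|^2\le CM^d\varepsilon^2$. Chebyshev's inequality completes the proof. ∎

### E.3 A Short List of Test Functions

**Lemma E.3.** *There is a list of at most $T^C$ pairs $(u,n)$, with $n\ge1$, $u:I\to[-1,1]$ and $\operatorname{Lip}(u)\le n$, that has the following property. For every normalized unfolded $\phi$, some listed pair satisfies*

$$|\mu_\xi(u)|\gtrapprox\sigma:=\sqrt{n/(Mk^2)}$$

*for $\gtrapprox N$ indices $\xi$.*

*Proof.* **Choosing a scale.** For $n=1,2,4,\dots$, divide $[-1,1]$ into $n$ equal cells. Let $e_{n,i}$ be the tent of height $1$ on the $i$th cell. Extend $w_\xi$ by zero to $[-1,0)$, so that $\mu_\xi(e_{n,i})=-\int w_\xi e_{n,i}'$.

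The functions $e'_{n,i}/\sqrt{2n}$ are the nonconstant Haar functions on $[-1,1]$. The constant function carries at most half of the squared norm of $w_\xi$. Parseval's identity therefore gives

$$\sum_n\frac1n\sum_i|\mu_\xi(e_{n,i})|^2\ge\int_0^1|w_\xi|^2\gtrapprox\frac1{Mk^2}\ge t^{-2}.$$

The inner sums are at most $16$, so the terms with $n>t^3$ can be discarded. By the pigeonhole principle, one $n\le t^3$ satisfies $\sum_i|\mu_\xi(e_{n,i})|^2\gtrapprox\sigma^2$ for $\gtrapprox N$ indices $\xi$.

There are $O(\log^2t)$ possible triples (case, $M$, $n$). It suffices to treat all $\phi$ having a fixed triple.

**Random test functions.** For $z\in\mathbb R^n$ let $u_z=\sum_iz_ie_{n,i}$. Define

$$\Phi_\phi[U]=\frac1N\sum_\xi\min\Big(1,\frac1\sigma\Big|\int Ub_\xi\Big|\Big),\qquad\Phi_\phi(z)=\Phi_\phi[u_z\circ c].$$

For standard Gaussian $z$, the choice of $n$ gives $\mathbb E\Phi_\phi(z)\ge\beta:=T^{-C_1}$, for an integer $C_1=C_1(d)$. Since $N\sigma^2=n/k$, Cauchy–Schwarz and Lemma E.1(3) give

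$$|\Phi_\phi[U]-\Phi_\phi[U']|\le Cn^{-1/2}\|U-U'\|_V.\tag{7}$$

The tents have disjoint interiors and $c$ is monotone, so $\|u_z\circ c\|_V\le C|z|_2$. Hence $\Phi_\phi(z)$ is $Cn^{-1/2}$-Lipschitz for the Euclidean norm.

**Discretizing the activations.** Put $Q=T^4\beta^{-2}$ and $x_j=j/(nQ)$ for $0\le j\le nQ$. For small $\delta$ we have $Q\le t$. Call two activations *equivalent* if, for every $j$, their vectors $(w_\xi(x_j))_\xi$ lie in the same part from Lemma E.1(4). There are at most $t^{C(nQ+1)}\le e^{nQT}$ classes.

Suppose $|z|\le T$, and let $c'$ be $c$ rounded up to the grid $\{x_j\}$. The function $u_z\circ c-u_z\circ c'$ has uniform norm at most $T/Q$ and total variation at most $2nT$. Its $V$-norm is thus at most $CT\sqrt{n/Q}$. By (7), rounding changes $\Phi_\phi(z)$ by at most $C\beta/T$.

After rounding, with the convention $w_\xi(x_{-1})=0$, we have

$$\int(u_z\circ c')\,b_\xi=\sum_ju_z(x_j)\big(w_\xi(x_j)-w_\xi(x_{j-1})\big).$$

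For equivalent activations, these sums differ by at most $2T(nQ+1)t^{-8}\le4t^{-2}\sigma$. Their values of $\Phi_\phi(z)$ therefore differ by at most $\beta/4$.

**Concentration.** Draw $P=QT^2\beta^{-2}$ independent standard Gaussian vectors $z$. For a fixed $\phi$, Gaussian concentration shows that the average of $\Phi_\phi(z)$ over these vectors is below $\beta/2$ with probability at most $e^{-cnP\beta^2}=e^{-cnQT^2}$.

Take a union bound over one representative of each class. With positive probability, all these averages are at least $\beta/2$, and all $P$ vectors satisfy $|z|\le T$. Fix such vectors.

Every $\phi$ now has $\Phi_\phi(z)\ge\beta/4$ for one of them. For that vector, $|\mu_\xi(u_z)|\ge\beta\sigma/8$ for at least $\beta N/8$ indices. We list the pairs $(u_z/T,n)$. ∎

### E.4 Completing the Proof

**One target for each type.** Assign a *type* to every $\phi\in C(I)$. Folded activations form one type. For the others, the type records whether we reflected, the case, $M$, and a pair $(u,n)$ supplied by Lemma E.3. There are $H\le T^C$ types.

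To the folded type attach the target $x_1\cdots x_d$. To each other type attach $n^{-1}\prod_pu(x_p)$, using $u(1-x_p)$ if we reflected. All these targets are $d$-Lipschitz and bounded by $1$.

Assume $m\le t^{d-1}T^{-C_2}$, with $C_2=C_2(d)$ large. We claim that if all activations in (6) have the same type, and $f$ is its target, then

$$\|f-F\|\gtrapprox t^{-d/2}.\tag{8}$$

For the folded type, $F$ agrees at two points $(x,1,\dots,1)$ and $(x',1,\dots,1)$ with $|x-x'|\ge1/8$. The error is then at least $1/16$.

For the other types, we may assume $\varepsilon=\|f-F\|\le1$. Since $d\ge2$, Lemma E.3 gives

$$|\mu_{\boldsymbol\xi}(f)|\gtrapprox n^{-1}\sigma^d\ge(Mk^2)^{-d/2}\ge t^{-d}$$

for $\gtrapprox N^d$ indices $\boldsymbol\xi$. By the choice of $C_2$, the term $CmNT^2$ in Lemma E.2 accounts for at most half of them. Therefore

$$\varepsilon^2\gtrapprox N^dM^{-d}(Mk^2)^{-d}=N^{-d}\ge t^{-d},$$

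which proves (8).

**One target for all types.** Put $B=2H^3$, and colour the pairs in $\{1,\dots,B\}^2$ independently and uniformly by types. For a fixed set $S$ with $|S|\ge B/H$, the probability that $S\times S$ misses a given colour is at most $e^{-|S|^2/H}\le e^{-2B}$. Since $2^BHe^{-2B}<1$, we can fix a colouring in which every such $S\times S$ contains all colours.

Let $I_i=[\frac{2i-2}{2B},\frac{2i-1}{2B}]$. On the cube $I_{i_1}\times\dots\times I_{i_d}$, place a rescaled copy of the target belonging to the colour of $(i_1,i_2)$, multiplied by $1/(4dB)$. The resulting function is $1$-Lipschitz on the union of the cubes. It extends to a function $f_0\in\mathcal H^1\subset\mathcal H^\alpha$.

Now let $\phi$ be any activation. Its rescaled restrictions to the $I_i$ share a type for all $i$ in some set $S$ with $|S|\ge B/H$. Choose $i_1,\dots,i_d\in S$ so that $(i_1,i_2)$ has that colour, and apply (8) on the corresponding cube. We obtain

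$$\operatorname{dist}(f_0,V(\Psi))\gtrapprox t^{-d/2}\qquad\text{for every }(m,1)\text{-layer }\Psi.$$

For large $m$ we may take $t\le m^{1/(d-1)+O(\delta)}$. Since $\delta$ is arbitrary, $E^*(m,1)\ge m^{-\gamma_d-o(1)}$.

**Several activations.** Let $j=\lfloor d/r\rfloor\ge2$, and choose disjoint sets $G_1,\dots,G_r$ of $j$ coordinates each. Let $f_0$ be the function just constructed in dimension $j$, with distance bound $\varepsilon=m^{-\gamma_j-o(1)}$. Put

$$f(x)=\frac1r\prod_{h=1}^rf_0(x_{G_h})\in\mathcal H^1.$$

Let $\Psi$ be any $(m,r)$-layer. For each $h$, the Hahn–Banach theorem gives a measure $\mu_h$ of norm $1$ on $I^{G_h}$ with $\mu_h(f_0)\ge\varepsilon$ that annihilates $g(\lambda_{q,G_h}\cdot\phi_h(x_{G_h}))$ for all $q$ and all $g\in C(\mathbb R)$.

Take the product of the $\mu_h$, with a point mass in the unused coordinates. It annihilates $g_q\circ\psi_q$: integrate over $G_{h(q)}$ first, and note that the other coordinates only shift the argument of $g_q$. Hence

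$$\operatorname{dist}(f,V(\Psi))\ge\frac{\varepsilon^r}r=m^{-r\gamma_j-o(1)}.\qquad∎$$
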